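# Nonlinear oscillator with damping under random forcing: invariant measures and strong convergence without compactness

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the randomly forced oscillator

$$\ddot u(t)+\gamma\dot u(t)+Au(t)=f(t)+\dot W(t)$$

in a separable real Hilbert space. Here $A$ is $\alpha$-inverse strongly monotone, $\gamma>0$, $\alpha\gamma^2\ge 1$, $f$ is integrable, and $W$ is a Wiener process with trace class covariance $Q$. The analysis rests on a Browder–Göhde–Kirk theorem for Markov processes whose transition probabilities are nonexpansive in the 1-Wasserstein distance, on a complete separable metric space with unique asymptotic centers. Such a process has an invariant probability measure if and only if, with positive probability, it lies in some ball for a set of times of positive upper density. No compactness, strict contraction or moment bound is assumed. For the oscillator, this condition yields a stationary solution of the equation with $f=0$. If moreover $Q$ is injective, every solution approaches it almost surely in norm. A stationary solution exists for every $Q$ if and only if $0$ is an interior point of the range of $A$. We prove the corresponding results for the inertial proximal algorithm with an arbitrary maximal monotone operator, constant step size, constant inertia in $[0,1/3]$ and independent, identically distributed errors. The bounds $\alpha\gamma^2\ge1$ and $1/3$ are optimal for the range criterion.

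**Keywords:** nonlinear oscillator with damping, inexact inertial proximal method, nonexpansive Markov process, invariant measure, asymptotic center, synchronization by noise

**MSC:** Primary 47H05, 60J25; Secondary 37L40, 47H09, 60H10

## 1 Introduction

Throughout, $H$ is a separable real Hilbert space, and $\rightharpoonup$ stands for weak convergence. The domain and range of a maximal monotone operator $A$ are $D(A)$ and $R(A)$. A map $A:H\to H$ is $\alpha$-inverse strongly monotone, where $\alpha>0$, if

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2\qquad (x,y\in H).$$

Such a map is Lipschitz and maximal monotone.

Weak convergence of the solutions of $\ddot u+\gamma\dot u+Au=0$ was proved by Alvarez [1] for gradients of convex functions, and by Attouch and Maingé [2] for inverse strongly monotone operators with $\alpha\gamma^2>1$. Alvarez and Attouch [3] treated the associated inertial proximal algorithm and asked about its behavior in the presence of errors. These results assume that $A$ has a zero. Following the approach of [5], Djafari Rouhani and Rahimi Piranfar [4] showed that one bounded solution already forces a zero to exist, and that the weak limit is the asymptotic center of the solution. Their perturbations are integrable or summable, and their strong convergence theorems need strong monotonicity or a compact resolvent. Behind these results lie the fixed point theorem of Browder, Göhde and Kirk (see [6]) and the ergodic theorem of Baillon [7]: for nonexpansive dynamics, boundedness can replace compactness.

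We ask whether this principle survives when the perturbation is a noise which never dies out. Consider

$$\ddot u(t)+\gamma\dot u(t)+Au(t)=f(t)+\dot W(t),\tag{1.1}$$

where $W$ is a Wiener process, and

$$u_{n+1}-u_n-\beta(u_n-u_{n-1})+\lambda Au_{n+1}\ni f_n+\zeta_n,\tag{1.2}$$

where the $\zeta_n$ are independent and identically distributed (i.i.d.). Trajectories are now typically unbounded, and invariant measures take the place of zeros.

In finite dimension, the Krylov–Bogoliubov argument turns boundedness in probability into an invariant measure [8]. In Hilbert space this implication fails even for differential equations without noise, as Vrkoč [9] showed. The usual existence theorems therefore assume a compact embedding or strict dissipativity [8, 10], the Feller property for the weak topology [11], or concentration near a compact set [12]. Hermer, Luke and Sturm [13] obtained convergence theorems for random iterations of nonexpansive maps in Euclidean space, given an invariant measure. Recent work on stochastic monotone inclusions [14] starts from a nonempty zero set. Closest to our method is the Opial property which Naldi and Savaré [15] established in the quadratic Wasserstein space over a Hilbert space and applied to nonexpansive maps of that space. It concerns sequences of measures with bounded second moments.

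In Section 2 we prove that boundedness does replace compactness for Markov processes that are nonexpansive in the 1-Wasserstein distance, that is, have nonnegative coarse Ricci curvature in the sense of Ollivier [16]. The state space may be any complete separable metric space with unique asymptotic centers. The invariant measure is obtained as the law of a random asymptotic center. The theorem also applies to monotone stochastic partial differential equations with multiplicative noise.

Section 3 treats (1.1) for $\alpha\gamma^2\ge1$. Whenever a stationary solution exists, a nondegenerate noise, however small, makes it attract all solutions in norm. If stationary solutions are required for every trace class noise, the condition $0\in R(A)$ of [4] is replaced by $0\in\operatorname{int}R(A)$. Section 4 gives the parallel results for (1.2) with $0\le\beta\le1/3$.

Time may be continuous or discrete. In discrete time, integrals in time are sums and rational times are integers.

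**Definition 1.1.** An *asymptotic center* of a bounded sequence or curve $z(t)$ in a metric space $(M,d)$ is a minimizer on $M$ of $y\mapsto\limsup_{t\to\infty}d(y,z(t))$. We say that $M$ has *unique asymptotic centers* if every bounded sequence has exactly one.

Closed convex subsets of uniformly convex Banach spaces have this property [17], and so do complete CAT(0) spaces [18].

**Definition 1.2.** A process $Y(t)$ in a metric space *escapes* if, almost surely (a.s.),

$$\frac1t\int_0^t\mathbf 1_B(Y(s))\,ds\to0\quad\text{for every ball }B.$$

It is *bounded in probability* if for every $\varepsilon>0$ there is a ball $B$ with $\mathbb P(Y(t)\notin B)\le\varepsilon$ for all $t$. In a Hilbert space, $Y(t)$ converges to $q$ *weakly in probability* if $\langle Y(t)-q,e\rangle\to0$ in probability for every vector $e$.

By dominated convergence, a process which is bounded in probability does not escape.

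## 2 Nonexpansive Markov processes

Let $(M,d)$ be a complete separable metric space with unique asymptotic centers. Let $P_t$ be the transition semigroup of a time-homogeneous Markov process $X(t)$ on $M$ with right-continuous paths. We call it *nonexpansive* if, for all $x,y,t$, the measures $P_t(x,\cdot)$ and $P_t(y,\cdot)$ have a coupling $(Y,Y')$ with

$$\mathbb E\,d(Y,Y')\le d(x,y).\tag{2.1}$$

Put $\varrho=1-e^{-d}$, a bounded metric on $M$. For probability measures $\nu,\nu'$, let $\mathcal D(\nu,\nu')$ be the minimum of $\mathbb E\varrho(Y,Y')$ over their couplings. By Jensen's inequality, (2.1) also holds for $\varrho$, so $P_t$ preserves the functions which are 1-Lipschitz for $\varrho$. Kantorovich–Rubinstein duality gives

$$\mathcal D(\nu P_t,\nu'P_t)\le\mathcal D(\nu,\nu').\tag{2.2}$$

We compactify $M$ by its types, in the sense of Krivine and Maurey [19]. For $z\in M$ put $\hat z=\varrho(\cdot,z)$, and let $E$ be the closure of $\{\hat z:z\in M\}$ under pointwise convergence. Its elements are 1-Lipschitz functions from $M$ to $[0,1]$. Since $M$ is separable, $E$ is compact and metrizable, and $(\tau,y)\mapsto\tau(y)$ is continuous on $E\times M$.

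Suppose that $\hat z_n\to\tau$. Either $\tau$ is the constant $1$, or $z_n$ is bounded and $\tau$ has exactly one minimizer $c(\tau)$, the asymptotic center of $z_n$. Set

$$E_0=E\setminus\{1\},\qquad r(\tau)=\inf_M\tau .$$

The function $r$ is upper semicontinuous, and $r<1$ precisely on $E_0$. The map $c:E_0\to M$ has a closed graph, so it is Borel, and $c(\hat z)=z$. We write $\hat\nu$ for the image of a measure $\nu$ under $z\mapsto\hat z$. Convergence of measures on $E$ is tested against continuous functions. The image of a ball $B$ has its closure in $E_0$, and hence

$$\hat\nu_n\to m\quad\Longrightarrow\quad m(E_0)\ge\limsup_n\nu_n(B).\tag{2.3}$$

Our first lemma is an Opial inequality for measures (compare [15]).

**Lemma 2.1.** *Let $\nu_n$ and $\mu$ be probability measures on $M$ with $\hat\nu_n\to m$. Then*

$$\liminf_n\mathcal D(\nu_n,\mu)\ge\int r\,dm .$$

*If $m(E_0)=1$, the inequality is strict for $\mu\ne c_*m$, whereas $\mathcal D(\nu_n,c_*m)\to\int r\,dm$.*

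*Proof.* Pass to a subsequence realizing the lower limit, and regard optimal couplings of $\nu_n$ and $\mu$ as measures on $E\times M$. They are tight. A cluster point $\pi$ has marginals $m$ and $\mu$, and

$$\liminf_n\mathcal D(\nu_n,\mu)=\int\tau(y)\,d\pi(\tau,y)\ge\int r\,dm.$$

If $m(E_0)=1$, equality forces $y=c(\tau)$ almost everywhere, so that $\mu=c_*m$.

Returning to the whole sequence, Skorokhod's representation theorem gives random variables $Z_n$ of law $\nu_n$ and $\tau$ of law $m$ with $\hat Z_n\to\tau$ a.s. If $m(E_0)=1$, then

$$\mathcal D(\nu_n,c_*m)\le\mathbb E\,\hat Z_n(c(\tau))\to\mathbb E\,r(\tau).\qquad\square$$

The next lemma is a demiclosedness principle in which part of the mass may go to infinity.

**Lemma 2.2.** *Let $P_t$ be nonexpansive and fix $h\geq0$. Suppose that $\hat\nu_n$ and $\widehat{\nu_nP_h}$ have the same limit $m$, and that $m(E_0)>0$. Put $m_0=m(\,\cdot\mid E_0)$ and $\mu=c_*m_0$. Then $\mu P_h=\mu$.*

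*Proof.* Take $Z_n$ and $\tau$ as in the preceding proof, and let $\nu_n'$ be the law of $Z_n$ conditioned on $\tau\in E_0$. Then

$$m(E_0)\,\nu_n'\le\nu_n,\qquad \widehat{\nu'_n}\to m_0 .$$

Along a subsequence, $\widehat{\nu_n'P_h}$ converges to a probability measure $m_1$ with $m(E_0)\,m_1\le m$. Thus $m_1\le m_0$ on $E_0$. Since $1-r$ is positive on $E_0$ and zero elsewhere, it follows that

$$\int r\,dm_1\ge\int r\,dm_0,\quad\text{with equality only if }m_1=m_0 .$$

On the other hand, Lemma 2.1 and (2.2) give

$$\int r\,dm_1\le\liminf_n\mathcal D(\nu_n'P_h,\mu P_h)\le\lim_n\mathcal D(\nu_n',\mu)=\int r\,dm_0 .$$

Therefore $m_1=m_0$ and equality holds throughout. The strict inequality in Lemma 2.1 now forces $\mu P_h=c_*m_1=\mu$. $\square$

We can now prove the main theorem.

**Theorem 2.3.** *For a nonexpansive Markov process on $M$, exactly one of the following holds.*

*(a) There is no invariant probability measure, and the process escapes for every initial law.*

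*(b) There is an invariant probability measure, and the process is bounded in probability for every initial law.*

*In case (b), for every initial law $\nu$, the averages $\nu_t=\frac1t\int_0^t\nu P_s\,ds$ have a unique asymptotic center $\mu$ for the metric $\mathcal D$, and $\mu$ is invariant. If $M$ is a closed convex subset of a Hilbert space, then $\int g\,d\nu_t\to\int g\,d\mu$ for every bounded, sequentially weakly continuous $g$.*

*Proof.* Suppose that the process does not escape for some initial law, and let $L_t=\frac1t\int_0^t\delta_{X(s)}\,ds$. Fix $h>0$ and $G\in C(E)$, and put $g(z)=G(\hat z)$. The variables

$$N_s=g(X(s+h))-P_hg(X(s))$$

are bounded, and $\mathbb EN_sN_{s'}=0$ for $|s-s'|\ge h$ by the Markov property. Hence $\frac1t\int_0^tN_s\,ds$ has second moment $O(1/t)$. It tends to zero a.s. along $t=n^2$, and then along all $t$ by boundedness. Since $C(E)$ is separable, we have a.s.

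$$\int G\,d\widehat{L_tP_h}-\int G\,d\hat L_t\to0\quad\text{for all }G\in C(E)\text{ and all rational }h>0.$$

Choose a path with this property for which $\limsup_t L_t(B)>0$ for some ball $B$. By (2.3), some cluster point $m$ of $\hat L_t$ has $m(E_0)>0$. Lemma 2.2 gives a probability measure which is invariant under $P_h$ for all rational $h$. By right continuity of the paths, it is invariant for all $h$.

Conversely, let $\mu$ be any invariant probability measure. Fix $x_0\in M$ and put

$$g_R(x)=\min\{1,(d(x,x_0)/R-1)^+\}.$$

By (2.1), $P_tg_R$ is $1/R$-Lipschitz for $d$. For the initial law $\nu$ we get

$$\mathbb P\big(d(X(t),x_0)\ge2R\big)\le\int P_tg_R\,d\nu\le\int g_R\,d\mu+\iint\min\{1,d(x,y)/R\}\,d\nu(x)\,d\mu(y).$$

The right side does not depend on $t$ and tends to zero as $R\to\infty$. This proves the alternative.

Assume (b), and let $\mu$ be invariant. For fixed $t$, the measures $\nu_T$ and $\frac1T\int_0^T\nu_tP_s\,ds$ differ by at most $2t/T$ in total variation. Convexity of $\mathcal D(\cdot,\mu)$ and (2.2) give $\limsup_T\mathcal D(\nu_T,\mu)\le\mathcal D(\nu_t,\mu)$. Thus

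$$\ell(\mu)=\lim_{t\to\infty}\mathcal D(\nu_t,\mu)$$

exists for every invariant $\mu$.

Every cluster point $m$ of $\hat\nu_t$ has $m(E_0)=1$ by (2.3). Since $\nu_tP_h-\nu_t\to0$ in total variation, Lemma 2.2 shows that $c_*m$ is invariant. If two cluster points gave different measures $\mu$ and $\mu'$, Lemma 2.1 would yield both $\ell(\mu)<\ell(\mu')$ and $\ell(\mu')<\ell(\mu)$. Hence $\mu=c_*m$ does not depend on $m$. The same lemma gives $\limsup_t\mathcal D(\nu_t,\mu')>\ell(\mu)$ for every probability measure $\mu'\neq\mu$. So $\mu$ is the unique asymptotic center.

Finally, let $M$ be a closed convex subset of a Hilbert space, and let $\hat z_n\to\tau\in E_0$. Any weak cluster point $p$ of $z_n$ lies in $M$ and satisfies

$$\lim_n\|z_n-y\|^2=\lim_n\|z_n-p\|^2+\|p-y\|^2\qquad(y\in M).$$

Hence $p=c(\tau)$, and $z_n\rightharpoonup c(\tau)$. By Skorokhod's theorem and dominated convergence, $\int g\,d\nu_{t_n}\to\int g\,d\mu$ whenever $t_n\to\infty$ and $\hat\nu_{t_n}$ converges. Compactness of $E$ completes the proof. $\square$

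As a first application, we remove compactness of the embedding and strict monotonicity from the existence theory for invariant measures of monotone stochastic equations.

**Corollary 2.4.** *Let $V\subset H\subset V^*$ be a Gelfand triple with $V$ separable and reflexive, and let $\widetilde W$ be a cylindrical Wiener process. Let $A:V\to V^*$ be Borel and hemicontinuous, and let $\sigma$ be a Borel map from $V$ to the Hilbert–Schmidt operators into $H$. Suppose that, for some $p>1$, some $c_1,c_2>0$ and all $x,y\in V$,*

$$2\langle Ax-Ay,x-y\rangle\ge\|\sigma(x)-\sigma(y)\|_{HS}^2,$$

$$2\langle Ax,x\rangle-\|\sigma(x)\|_{HS}^2\ge c_1\|x\|_V^p-c_2,\qquad\|Ax\|_{V^*}\le c_2(1+\|x\|_V^{p-1}).$$

*Then case (b) of Theorem 2.3 holds for $dX+AX\,dt=\sigma(X)\,d\widetilde W$ on $H$.*

*Proof.* By [10, Chapter 4], the variational solutions $X^x$ form a Markov process with continuous paths in $H$, and Itô's formula holds for the squared norm. It gives

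$$\mathbb E\|X^x(t)-X^y(t)\|^2\le\|x-y\|^2,\qquad c_1\int_0^t\mathbb E\|X^x(s)\|_V^p\,ds\le\|x\|^2+c_2t .$$

The first estimate implies (2.1), and the second excludes escape. $\square$

**Remark 2.5.** Theorem 2.3 needs some assumption on the geometry of $M$. The right shift is an isometry of the bounded closed convex set $\{x\in\ell^1:x_i\ge0,\ \sum x_i=1\}$ into itself, and it has no invariant probability measure.

Equations (1.1) and (1.2) have additional structure, which gives convergence of trajectories. Consider a probability space with a group of measure preserving shifts $\theta_t$ and an increasing filtration $\mathcal F_t=\theta_t^{-1}\mathcal F_0$. A *nonexpansive random flow* on a separable Hilbert space $\mathcal H$ is a family of random nonexpansive maps $\varphi_{s,t}$, $s\le t$, such that:

- $\varphi_{s,s}=I$, $\varphi_{t,t'}\circ\varphi_{s,t}=\varphi_{s,t'}$, and $\varphi_{s+h,t+h}(\omega)=\varphi_{s,t}(\theta_h\omega)$;
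- $\varphi_{s,t}x$ is continuous in $t$ and $\mathcal F_t$-measurable, and $(\varphi_{s,t})_{t\ge s}$ is independent of $\mathcal F_s$.

Its trajectories form a nonexpansive Markov process. We shall assume that, for every $\omega$, all $x,y$ and all $h\ge0$,

$$w(t)=\varphi_{0,t}x-\varphi_{0,t}y\quad\text{satisfies}\quad w(t+h)-w(t)\to0\quad(t\to\infty).\tag{2.4}$$

A *stationary solution* is a process $\Xi(t)=\varphi_{0,t}\Xi(0)$ such that $\Xi(0)$ is $\mathcal F_0$-measurable and $\Xi(t)=\Xi(0)\circ\theta_t$ a.s. for each $t$. The law of $\Xi(0)$ is then invariant. An *almost-orbit* is a continuous adapted process $U$ such that

$$\|U(t)-\varphi_{s,t}U(s)\|\le\varepsilon(s)\qquad(0\le s\le t),$$

where $\varepsilon(s)$ is nonrandom and tends to zero.

**Theorem 2.6.** *Suppose that a nonexpansive random flow satisfies (2.4) and has an invariant probability measure. Then there are a stationary solution $\Xi$ and a nonrandom closed convex set $C$ such that $\Xi+q$ is a stationary solution for each $q\in C$, and every almost-orbit $U$ has the following properties.*

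*(i) $U(t)-\Xi(t)$ converges weakly in probability to a random point of $C$, which is a.s. the asymptotic center of $U-\Xi$.*

*(ii) Let $\Sigma$ be the support of the law of $\Xi(0)$. If a.s. $U(t)\in\Sigma$ for all large $t$, then $\|U(t)-\Xi(t)\|\to0$ a.s.*

*Proof.* By the ergodic decomposition theorem (see [20] for continuous time), there is an ergodic invariant probability measure $\mu$. Let $\Sigma$ be its support.

*Step 1: trajectories starting in $\Sigma$ synchronize.* As is usual in the study of synchronization by noise (see [21]), we consider two trajectories driven by the same flow. Start this pair from $\mu\otimes\mu$. Its laws have both marginals equal to $\mu$, so they are tight. The pair is a Feller process, so a cluster point $\pi$ of its averaged laws is invariant.

For the pair started from $\pi$, the law of $w(t+h)-w(t)$ does not depend on $t$. By (2.4), $w(h)=w(0)$ a.s. Suppose that $\pi$ is not carried by the diagonal. Then $G=\{(x,y):\langle x-y,e\rangle>0\}$ has positive measure for some $e$, and $\pi(\,\cdot\mid G)$ is invariant. Its marginals are invariant and absolutely continuous with respect to $\mu$, so both equal $\mu$. The function $\arctan\langle x,e\rangle-\arctan\langle y,e\rangle$ would then be positive on $G$ and have integral zero there, which is impossible.

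Thus $\pi$ is carried by the diagonal. Distances between trajectories are nonincreasing, so $\|\varphi_{0,t}x-\varphi_{0,t}y\|\to0$ for almost every $(x,y,\omega)$. By Fubini's theorem, density and nonexpansiveness,

$$\text{a.s.,}\quad\|\varphi_{0,t}x-\varphi_{0,t}y\|\to0\quad\text{for all }x,y\in\Sigma.\tag{2.5}$$

*Step 2: construction of $\Xi$.* Fix $x\in\Sigma$, and take $Y$ of law $\mu$, independent of the flow. By (2.5),

$$\delta(t):=\mathbb E\min\{1,\|\varphi_{0,t}x-\varphi_{0,t}Y\|\}\to0 .$$

For $t'>t$, compare both $\varphi_{-t,0}x$ and $\varphi_{-t',0}x$ with $\varphi_{-t',0}Y$. Since $\varphi_{-t',-t}Y$ has law $\mu$ and is independent of $\varphi_{-t,0}$, we obtain

$$\mathbb E\min\{1,\|\varphi_{-t,0}x-\varphi_{-t',0}x\|\}\le\delta(t)+\delta(t').$$

Hence $\varphi_{-t,0}x$ converges in probability to an $\mathcal F_0$-measurable variable $\Xi(0)$ of law $\mu$. Passing to the limit in $\varphi_{0,h}\varphi_{-t,0}x=(\varphi_{-t-h,0}x)\circ\theta_h$ shows that $\Xi(t)=\varphi_{0,t}\Xi(0)$ is a stationary solution.

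*Step 3: weak convergence of exact trajectories.* For $y\in\Sigma$ and $h\ge0$, define the random nonexpansive map

$$R_{y,h}\,q=\varphi_{0,h}(y+q)-\varphi_{0,h}y .$$

Let $C$ be the set of $q$ such that $R_{y,h}q=q$ a.s. for each $y\in\Sigma$ and $h\ge0$. It is closed and convex and contains $0$. By continuity and separability, these identities hold a.s. simultaneously for all $y$, $h$ and $q\in C$. In particular, $\Xi+q$ is a stationary solution for $q\in C$.

Let $U(0)$ be $\mathcal F_0$-measurable and put $w(t)=\varphi_{0,t}U(0)-\Xi(t)$. Almost surely, $\|w(t)-q\|$ is nonincreasing for all $q\in C$. By the standard properties of Fejér monotonicity [22, Chapter 5], the projection of $w(t)$ onto $C$ converges strongly to some $q_\infty$, and every weak cluster point of $w$ which lies in $C$ equals $q_\infty$.

The function $g_h(y,q)=\mathbb E\|R_{y,h}q-q\|$ is 2-Lipschitz in each variable. By independence,

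$$g_h(\Xi(t),w(t))=\mathbb E\big[\,\|w(t+h)-w(t)\|\ \big|\ \mathcal F_t\big].$$

This tends to zero in probability, by (2.4) and bounded convergence on the events $\{\|w(0)\|\le N\}\in\mathcal F_0$.

Fix $y\in\Sigma$ and $\eta>0$. By ergodicity and continuity, $\Xi$ a.s. visits the open ball of radius $\eta$ about $y$ at some rational time. By stationarity, there is a finite set $J$ of times such that, for every $t$, the event $\min_{s\in J}\|\Xi(t+s)-y\|<\eta$ has probability at least $1-\eta$. On this event,

$$g_h(y,w(t))\le2\eta+\max_{s\in J}\Big(g_h(\Xi(t+s),w(t+s))+2\|w(t+s)-w(t)\|\Big).$$

It follows that $g_h(y,w(t))\to0$ in probability.

Every sequence of times tending to infinity therefore has a subsequence $t_k$ along which, a.s., $g_h(y,w(t_k))\to0$ for all rational $h$ and all $y$ in a countable dense subset of $\Sigma$. Fix such a path and regard $q_k=w(t_k)$ as a nonrandom bounded sequence. Let $q$ be the weak limit of a subsequence. For each of these $y$ and $h$, we have $R_{y,h}q_k-q_k\to0$ a.s. along a further subsequence. Browder's demiclosedness principle [22, Chapter 4] gives $R_{y,h}q=q$ a.s. Thus $q\in C$, and $q=q_\infty$. We have shown that $w(t_k)\rightharpoonup q_\infty$ a.s., so $w(t)\to q_\infty$ weakly in probability.

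*Step 4: almost-orbits.* Put $w=U-\Xi$ and, for integers $s\geq0$, put $w_s(t)=\varphi_{s,t}U(s)-\Xi(t)$. Then $\|w-w_s\|\le\varepsilon(s)$ on $[s,\infty)$. Assertion (ii) follows from (2.5), shifted to time $s$.

By Step 3, $w_s$ converges weakly in probability to some $q_s\in C$, and $\|q_s-q_{s'}\|\le\varepsilon(s)+\varepsilon(s')$. Hence $q_s\to q\in C$, and $w(t)\to q$ weakly in probability. Each $\|w_s(t)-q\|$ is nonincreasing, so $\lim_t\|w(t)-q\|$ exists a.s. Since $w$ has bounded paths, $w(t_k)\rightharpoonup q$ a.s. along some sequence. Consequently,

$$\limsup_t\|w(t)-x\|^2\ge\lim_t\|w(t)-q\|^2+\|x-q\|^2\qquad(x\in\mathcal H),$$

which identifies $q$ as the asymptotic center. $\square$

We close the section with a sufficient condition for case (b).

**Lemma 2.7.** *Let $\varphi$ be a nonexpansive random flow, and let $S_t$ be a semigroup of nonexpansive maps with a fixed point $x^*$. Suppose that, for some $t_0>0$ and $R\ge1$,*

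$$\|x-x^*\|\le R\quad\Longrightarrow\quad\|S_{t_0}x-x^*\|\le R-1 .$$

*Suppose also that $k(t)=\sup_x\mathbb E\|\varphi_{0,t}x-S_tx\|$ is locally bounded and $k(t)/t\to0$. Then $\varphi$ has an invariant probability measure.*

*Proof.* Put $V(x)=\|x-x^*\|$. If $V(x)\ge R$, comparison with the point of $[x^*,x]$ at distance $R$ from $x^*$ gives $V(S_{t_0}x)\le V(x)-1$. Hence $V(S_{nt_0}x)\le\max\{R,V(x)-n\}$ for all $x$. Choose $n$ with $k(nt_0)\le n-1$, and put $h=nt_0$ and $B=\{V\le R+n\}$. Then

$$P_hV\le V-1+(R+n)\mathbf 1_B .$$

Apply this to $X(t)=\varphi_{0,t}x^*$, take expectations and integrate over $[0,T]$:

$$(R+n)\int_0^T\mathbb P(X(t)\in B)\,dt\ge T-\int_0^h\mathbb EV(X(t))\,dt .$$

Thus $X$ does not escape, and Theorem 2.3 applies. $\square$

## 3 Nonlinear oscillator with damping

In this section $A$ is $\alpha$-inverse strongly monotone, $\gamma>0$, and $f\in L^1(0,\infty;H)$. The process $W$ is a two-sided Wiener process in $H$ with trace class covariance $Q$, realized on its canonical space. Equation (1.1) means

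$$\dot u(t)=\dot u(0)+\int_0^t\big(f-\gamma\dot u-Au\big)\,ds+W(t).$$

As $A$ is Lipschitz, this equation has a unique solution for all initial data and every continuous path $W$. On bounded intervals the solution depends continuously on $W$ in the uniform norm. Initial data are nonrandom, except for stationary solutions.

We use the state $U=(\gamma u+\dot u,\dot u)\in\mathcal H=H\times H$. Coordinates of this kind are familiar from contraction estimates for kinetic Langevin equations [23]. The equation becomes

$$dU=-F(U)\,dt+(f\,dt+dW,\ f\,dt+dW),\qquad F(U)=(Au,\ \gamma\dot u+Au).$$

Let $\varphi$ be its flow for $f=0$. A *stationary solution* $\xi$ of the oscillator is the position of a stationary solution of $\varphi$. We say that $u$ escapes if $U$ does.

**Lemma 3.1.** *If $\alpha\gamma^2\ge1$, then $\varphi$ is a nonexpansive random flow satisfying (2.4), and the state of every solution of (1.1) is an almost-orbit. The velocities of any two trajectories of $\varphi$ have difference tending to zero.*

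*Proof.* For two states, let $w$, $v$ and $a$ be the differences of the positions, the velocities and the values of $A$. Then

$$\langle F(U)-F(U'),U-U'\rangle=\gamma\langle a,w\rangle+2\langle a,v\rangle+\gamma\|v\|^2\ge\frac1\gamma\|a+\gamma v\|^2 .\tag{3.1}$$

Along two trajectories of $\varphi$ the noise cancels, and $\ddot w=-(a+\gamma\dot w)$. Hence

$$\|U(t)-U'(t)\|^2+\frac2\gamma\int_0^t\|\ddot w\|^2ds\le\|U(0)-U'(0)\|^2.\tag{3.2}$$

In particular the flow is nonexpansive and $w$ is bounded. On an interval $I$ of length $L$, comparing $\dot w$ with its mean gives

$$\sup_I\|\dot w\|\le\frac2L\sup\|w\|+\Big(L\int_I\|\ddot w\|^2ds\Big)^{1/2}.\tag{3.3}$$

Move $I$ to infinity and then let $L\to\infty$. We find $\dot w(t)\to0$, which implies (2.4). Finally, monotonicity of $F$ gives the almost-orbit estimate with $\varepsilon(s)=\sqrt2\int_s^\infty\|f\|$. $\square$

The following theorem extends [4, Theorem 2.2] to white noise forcing.

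**Theorem 3.2.** *Let $\alpha\gamma^2\ge1$. A stationary solution exists if and only if some solution of (1.1) does not escape. In that case there are a stationary solution $\xi$ and a nonrandom closed convex set $K\subset H$ such that $\xi+p$ is stationary for each $p\in K$, and every solution $u$ of (1.1) satisfies:*

*(i) $\|\dot u(t)-\dot\xi(t)\|\to0$ a.s.;*

*(ii) $u(t)-\xi(t)$ converges weakly in probability to a random point of $K$, which is a.s. the asymptotic center of $u-\xi$.*

*Proof.* An almost-orbit stays within a fixed distance of a trajectory of $\varphi$, so either both escape or neither does. The equivalence follows from Theorems 2.3 and 2.6.

Take $\Xi$ and $C$ from Theorem 2.6. Lemma 3.1 gives $\limsup_t\|\dot u(t)-\dot\xi(t)\|\le\varepsilon(s)$ for every $s$, which proves (i). It also shows that $C\subset H\times\{0\}$. With $K=\{p:(\gamma p,0)\in C\}$, assertion (ii) follows from (i) and Theorem 2.6(i). $\square$

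For nondegenerate noise the convergence is strong, with no further assumption on $A$.

**Theorem 3.3.** *Let $\alpha\gamma^2\ge1$ and let $Q$ be injective. Then either every solution of (1.1) escapes, or there is a unique stationary solution $\xi$ and every solution satisfies*

$$\|u(t)-\xi(t)\|+\|\dot u(t)-\dot\xi(t)\|\to0\quad\text{a.s.}$$

*Proof.* Suppose that some solution does not escape, and let $\mu$ be the law of $\Xi(0)$ in Theorem 2.6. Given two states, choose a cubic polynomial $y:[0,1]\to H$ having these states at its endpoints. It solves (1.1) with $f=0$ and with $W$ replaced by

$$t\mapsto\int_0^t(\ddot y+\gamma\dot y+Ay)\,ds .$$

Since $Q$ is injective, $W$ lies in any uniform neighborhood of this path with positive probability. Thus $P_1(x,\cdot)$ has full support for every $x$, and so does $\mu=\mu P_1$. Theorem 2.6(ii) gives the convergence.

If $\Xi'$ is another stationary solution, then $\Xi'(t)-\Xi(t)$ tends to zero a.s. and its law does not depend on $t$. Hence $\Xi'=\Xi$ a.s. $\square$

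To express the alternative in terms of $A$, we need a lemma on ranges.

**Lemma 3.4.** *Let $A$ be any maximal monotone operator in $H$.*

*(i) If $0\in\operatorname{int}R(A)$, then $A^{-1}(\{g:\|g\|\le\rho\})$ is bounded for some $\rho>0$.*

*(ii) Otherwise, for every $\varepsilon>0$ there is a unit vector $e$ such that*

$$\langle g,e\rangle\le\varepsilon\,(1+\|x\|^2+\|g\|^2)\quad\text{whenever }g\in Ax .$$

*Proof.* We use two facts from [22, Chapter 21]. The closure of $R(A)$ is convex, and a maximal monotone operator is locally bounded at a point exactly when that point is not on the boundary of its domain. The second fact, applied to $A^{-1}$, gives (i).

If $0\notin\overline{R(A)}$, separation gives a unit vector $e$ with $\langle g,e\rangle\le0$ on $R(A)$. If $0$ is a boundary point of $R(A)$, there are $g_k\in Ax_k$ with $g_k\to0$ and $\|x_k\|\to\infty$. Monotonicity gives

$$\Big\langle g,\frac{x_k}{\|x_k\|}\Big\rangle\le\frac{(\|g\|+\|g_k\|)\|x\|}{\|x_k\|}+\|g_k\| ,$$

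and (ii) follows by taking $k$ large. $\square$

**Theorem 3.5.** *Let $\alpha\gamma^2\ge1$.*

*(i) If $0\in\operatorname{int}R(A)$, a stationary solution exists for every trace class covariance $Q$.*

*(ii) If $0\notin\operatorname{int}R(A)$, there are injective covariances of arbitrarily small trace for which every solution of (1.1) escapes. When $\dim H<\infty$, this happens for every injective $Q$.*

*Proof.* We may take $f=0$. Let $S_t$ be the semigroup obtained for $W=0$. By Itô's formula and (3.1),

$$\mathbb E\|\varphi_{0,t}x-S_tx\|^2\le2t\operatorname{tr}Q .\tag{3.4}$$

(i) Let $Ap=0$, put $x^*=(\gamma p,0)$, and take $\rho$ from Lemma 3.4. The states with $\|\dot u\|\le1$ and $\|Au\|\le\rho$ form a bounded set. Choose $R$ so that they all lie within distance $R-1$ of $x^*$.

Consider a trajectory of $S_t$ starting within distance $R$ of $x^*$. By (3.2),

$$\|u-p\|\le\sqrt2R/\gamma,\qquad \int_0^\infty\|\ddot u\|^2ds\le\gamma R^2/2 .$$

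For an integer $L$, some interval of length $L$ in $[0,L^3]$ carries at most $\gamma R^2/(2L^2)$ of this integral. By (3.3), $\|\dot u\|=O(L^{-1/2})$ on that interval. At one of its points $\|\ddot u\|=O(L^{-3/2})$, and so $\|Au\|=O(L^{-1/2})$ there. The constants depend only on $\gamma$ and $R$. For large $L$ the trajectory therefore comes within distance $R-1$ of $x^*$ by time $L^3$, and it stays within that distance afterwards. In view of (3.4), Lemma 2.7 and Theorem 2.6 apply.

(ii) Fix $\kappa>0$ and consider the solution with zero initial data. By (3.4) and the Lipschitz continuity of $A$, there is a finite function $\Gamma$ such that

$$\mathbb E\int_0^t(1+\|u\|^2+\|Au\|^2)\,ds\le\Gamma(t)\quad\text{whenever }\operatorname{tr}Q\le\kappa .$$

For $j\geq1$ put $t_j=4^j$, and take $e_j$ from Lemma 3.4(ii) with $\varepsilon=1/\Gamma(t_j)$. Since $\gamma u(t)+\dot u(t)=W(t)-\int_0^tAu\,ds$, we have

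$$\langle\gamma u(t_j)+\dot u(t_j),e_j\rangle\ge\langle W(t_j),e_j\rangle-Y_j,\qquad Y_j\ge0,\quad\mathbb EY_j\le1 .\tag{3.5}$$

If $4^j\langle Qe_j,e_j\rangle\to\infty$, the variance of the centered Gaussian term tends to infinity. Then $\liminf_j\mathbb P(\|U(t_j)\|>R)\ge1/2$ for every $R$. So $U$ is not bounded in probability, and case (a) of Theorem 2.3 holds.

The condition on $Q$ is satisfied by

$$Q=\frac\kappa2\Big(Q_0+\sum_{j\ge1}2^{-j}e_j\otimes e_j\Big),$$

where $Q_0$ is any injective covariance of trace one. In finite dimension it is satisfied by every injective $Q$ with $\operatorname{tr}Q\le\kappa$, and $\kappa$ is arbitrary. $\square$

**Remark 3.6.** Theorem 3.5(i) fails for every pair $\alpha,\gamma$ with $\alpha\gamma^2<1$. On $\mathbb C=\mathbb R^2$, let $A$ be multiplication by $a^2-i\gamma a$, where $a=(1/\alpha-\gamma^2)^{1/2}$. This operator is $\alpha$-inverse strongly monotone and onto. For $f=0$, the process $Z=\dot u+(\gamma+ia)u$ satisfies $dZ=iaZ\,dt+dW$. It is Gaussian with total variance $t\operatorname{tr}Q$, so no stationary solution exists when $Q\ne0$.

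## 4 Inexact inertial proximal method

We turn to (1.2). Now $A$ is an arbitrary maximal monotone operator, $\lambda>0$, and $\sum\|f_n\|<\infty$. The errors $\zeta_n$, $n\in\mathbb Z$, are i.i.d. and are realized on their product space. No moment condition is imposed unless stated.

Put $b=\beta/(1-\beta)$. The state is $U_n=(z_n,y_n)$, where

$$y_n=b(u_n-u_{n-1}),\qquad z_n=u_n+y_n .$$

For arbitrary $(z,y)\in H\times H$, set

$$u=z-y,\qquad u^+=(I+\lambda A)^{-1}(z-\beta y),\qquad y^+=b(u^+-u),$$

and define $T(z,y)=(u^++y^+,y^+)$. With $\Lambda x=(x,x)/(1-\beta)$, the algorithm reads

$$U_{n+1}=T\big(U_n+\Lambda(f_n+\zeta_n)\big).$$

Let $\varphi$ be the flow obtained for $f_n=0$. Stationary solutions and escape are defined through the state, as in Section 3. For $\beta=1/3$, the estimate below is Dahlquist's G-stability inequality for the two-step backward differentiation formula [24].

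**Lemma 4.1.** *If $0\le\beta\le1/3$, then $T$ is nonexpansive, $\varphi$ satisfies (2.4), and the state of every solution of (1.2) is an almost-orbit.*

*Proof.* Let $\Delta$ denote the difference between quantities attached to two states, and put $\delta=\Delta u^+-\Delta u$. Then

$$\Delta z^+=\Delta u^++b\delta,\qquad\Delta z=\Delta u^+-(\delta-\Delta y).$$

Since $(1-\beta)(z-z^+)\in\lambda Au^+$, monotonicity gives $\langle\Delta z^+-\Delta z,\Delta u^+\rangle\le0$. Hence

$$\|\Delta z^+\|^2-\|\Delta z\|^2\le b^2\|\delta\|^2-\|\delta-\Delta y\|^2 .$$

Add $\|\Delta y^+\|^2-\|\Delta y\|^2=b^2\|\delta\|^2-\|\Delta y\|^2$ and use the parallelogram law:

$$\|\Delta U^+\|^2+\tfrac12(1-4b^2)\|\delta\|^2+\tfrac12\|\delta-2\Delta y\|^2\le\|\Delta U\|^2.\tag{4.1}$$

As $b\le1/2$, the map $T$ is nonexpansive. This gives the almost-orbit estimate with $\varepsilon(s)=\|\Lambda\|\sum_{n\ge s}\|f_n\|$.

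For two trajectories of $\varphi$, put $w_n=\Delta u_n$ and $\delta_n=w_n-w_{n-1}$, so that $\Delta y_n=b\delta_n$ for $n\ge1$. Sum (4.1), using its second term when $b<1/2$ and its third when $b=1/2$. We obtain

$$\sum_{n\ge1}\|\delta_{n+1}-\delta_n\|^2\le K_\beta\|\Delta U_0\|^2,\tag{4.2}$$

with $K_\beta$ depending only on $\beta$. On a block $I$ of $L$ consecutive indices we have, as in (3.3),

$$\max_I\|\delta_n\|\le\frac2L\sup\|w_n\|+\Big(L\sum_{n\in I}\|\delta_{n+1}-\delta_n\|^2\Big)^{1/2}.\tag{4.3}$$

Since $w_n$ is bounded, $\delta_n\to0$, and (2.4) follows. $\square$

The discrete counterpart of Theorems 3.2 and 3.3 reads as follows.

**Theorem 4.2.** *Let $0\le\beta\le1/3$. A stationary solution exists if and only if some solution of (1.2) does not escape. In that case there is a stationary solution $\xi_n$ with the following properties.*

*(i) For every solution of (1.2), $u_n-\xi_n$ converges weakly in probability to its asymptotic center. This center lies a.s. in a nonrandom closed convex set $K$ such that $\xi_n+p$ is stationary for each $p\in K$.*

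*(ii) If the law of $\zeta_0$ has support $H$, then $\xi_n$ is the only stationary solution, and $\|u_n-\xi_n\|\to0$ a.s. for every solution of (1.2).*

*Proof.* The equivalence and (i) follow from Lemma 4.1 and Theorems 2.3 and 2.6, as in the proof of Theorem 3.2. Here the second component of the difference of two trajectories is $b\delta_n$, which tends to zero.

For (ii), recall that the resolvent maps $H$ continuously onto $D(A)$. From any state, suitable values of two consecutive errors produce any prescribed pair of consecutive iterates in $D(A)\times D(A)$. By continuity and the assumption on the errors, the support of every invariant measure contains the state attached to each such pair. It therefore contains $U_n$ for $n\ge2$, and Theorem 2.6(ii) applies. Uniqueness follows as in Theorem 3.3. $\square$

The range criterion also carries over.

**Theorem 4.3.** *Let $0\le\beta\le1/3$.*

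*(i) If $0\in\operatorname{int}R(A)$, $\mathbb E\|\zeta_0\|<\infty$ and $\mathbb E\zeta_0=0$, then a stationary solution exists.*

*(ii) If $0\notin\operatorname{int}R(A)$, there are centered Gaussian errors, with injective covariance of arbitrarily small trace, for which every solution of (1.2) escapes. When $\dim H<\infty$, every injective covariance has this property.*

*Proof.* For centered square integrable errors, independence and the nonexpansiveness of $T$ give, by induction,

$$\mathbb E\|\varphi_{0,n}x-T^nx\|^2\le n\,\mathbb E\|\Lambda\zeta_0\|^2.\tag{4.4}$$

(i) Given $\varepsilon>0$, truncate and recenter to write $\zeta_n=\zeta_n'+\zeta_n''$, where the $\zeta_n'$ are i.i.d., bounded and centered, and $\mathbb E\|\zeta_n''\|\le\varepsilon$. Comparison with the trajectory driven by $\zeta'_n$ gives

$$\sup_x\mathbb E\|\varphi_{0,n}x-T^nx\|\le\|\Lambda\|\Big(\sqrt{n\,\mathbb E\|\zeta_0'\|^2}+n\varepsilon\Big).$$

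So this supremum is $o(n)$.

Let $0\in Ap$, put $x^*=(p,0)$, and take $\rho$ from Lemma 3.4. The states for which $\|y\|\le1$ and $Au$ contains a vector of norm at most $\rho$ lie within some distance $R-1$ of $x^*$. Apply (4.2) and (4.3) to $x^*$ and an orbit of $T$ starting within distance $R$ of it. Among the first $L^2$ blocks of length $L\ge2$, there is one on which $\|u_n-u_{n-1}\|=O(L^{-1/2})$, uniformly in the starting point. For consecutive indices in that block,

$$\lambda^{-1}\big(\beta(u_n-u_{n-1})-(u_{n+1}-u_n)\big)\in Au_{n+1}$$

is also $O(L^{-1/2})$. For large $L$ the orbit thus lies within distance $R-1$ of $x^*$ from time $L^3$ on. Lemma 2.7 and Theorem 2.6 apply.

(ii) Take $f_n=0$, zero initial data, and centered Gaussian errors with covariance $Q$. Summing (1.2) gives

$$(1-\beta)z_n=\sum_{k<n}\zeta_k-\lambda\sum_{k=1}^ng_k,\qquad g_k\in Au_k .$$

By (4.4) and (1.2), we have $\lambda\sum_{k=1}^n\mathbb E(1+\|u_k\|^2+\|g_k\|^2)\le\Gamma(n)<\infty$, uniformly for $\operatorname{tr}Q\le\kappa$. Take $e_j$ from Lemma 3.4(ii) with $\varepsilon=1/\Gamma(4^j)$. Then (3.5) holds at $n=4^j$, with $(1-\beta)z_n$ in place of $\gamma u+\dot u$ and $\sum_{k<n}\zeta_k$ in place of $W$. The choice of $Q$ made after (3.5) completes the proof. $\square$

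**Remark 4.4.** The strong convergence in Theorem 4.2(ii) is caused by the errors. Güler [25] constructed a subdifferential in $\ell^2$ for which the exact proximal point algorithm ($\beta=0$) converges weakly but not strongly. Adding the normal cone of a large ball leaves that orbit unchanged and makes the domain bounded, so that no solution can escape. For this operator, any i.i.d. errors with full support make every solution approach one stationary sequence in norm.

**Remark 4.5.** Theorem 4.3(i) fails for $1/3<\beta<1$. Choose $\vartheta\in(0,\pi/2)$ with $\cos\vartheta=(1-\beta)/(2\beta)$, and let $\lambda A$ be multiplication by $-2i\beta\sin\vartheta$ on $\mathbb C$. Then $A$ is monotone and onto, and $e^{i\vartheta}$ is a characteristic root of (1.2). If $s$ is the other root and $f_n=0$, the sequence $Z_n=u_n-su_{n-1}$ satisfies

$$Z_{n+1}=e^{i\vartheta}Z_n+\frac{\zeta_n}{1-2i\beta\sin\vartheta}.$$

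For Gaussian errors with nonzero covariance its variance grows linearly, so there is no stationary solution.

## 5 Conclusions

On a complete separable metric space with unique asymptotic centers, a nonexpansive Markov process either spends a vanishing fraction of its time in every ball or has an invariant probability measure. This carries the principle of [4], that one well-behaved solution forces the existence of an equilibrium, over to persistent random forcing. It applies to the damped oscillator with $\alpha\gamma^2\ge1$ and to the inertial proximal algorithm with constant parameters and inertia at most $1/3$. When a stationary solution exists, nondegenerate noise gives convergence in norm without strong monotonicity or compactness.

Two questions are not settled here. One is whether escape in the sense of Definition 1.2 implies, for (1.1), that the norm of the state tends to infinity in probability. The other is whether, for degenerate noise, the weak convergence in Theorem 3.2(ii) holds almost surely.
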